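# The Price of Sybil Resistance in Proof-of-Stake Delegation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proof-of-stake protocol pays stakeholders to delegate and to operate pools, trading expenditure against participation and decentralization. Kiayias, Koutsoupias, Marmolejo-Cossío and Stouka explored this trade-off numerically for one family of reward schemes, assuming that nobody creates multiple identities. We drop that assumption and characterize the optimal trade-off. Our setting is a large Poisson population with an atomless stake distribution and private costs, where agents choose their own roles and can split, but not merge, their stake.

We show that no anonymous scheme with nonnegative, subexponentially bounded rewards does better in symmetric Bayes–Nash equilibrium than mixtures of superadditive posted tariffs. We then bound how much more the protocol must spend than one that verifies identities. Let $b$ be the supremum of $\mathbb E[s\mid s\ge t]/t$ over thresholds $t$ at or above the minimum stake, which we take to be positive. Suppose that idle utility and operating cost are independent given the stake, and that each is constant or grows at most proportionally with stake. Then, for every such stake distribution, the worst-case expenditure ratio lies between $\sqrt b/200$ and $2b$. For Pareto stake with exponent $\gamma>1$ it lies between $\zeta(\gamma)$ and $2\gamma/(\gamma-1)$. Finally, for a class of exponential costs and decreasing stake densities, two proportional reward rates are exactly optimal along the whole frontier.

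## 1 Introduction

In a proof-of-stake (PoS) system with delegation, a stakeholder can become a stake pool operator (SPO), delegate to the pools of others, or stay idle. The system benefits when much of the stake is active. It also benefits when any coalition of pools large enough to attack it has pledged a great deal of its own stake. Delegating and operating are costly, so both goals must be bought with rewards.

A designer who can verify identities can offer each operator roughly the cost of running a node. Without identities, a holder of a thousand times more stake can accept that offer a thousand times and serve all the resulting pools from one machine. Every reward meant for a small holder therefore becomes a rent for large ones. This paper asks what the best reward scheme is under such Sybil attacks, and how much the attacks add to its cost.

### 1.1 Related Work and Motivation

Our starting point is the work of Kiayias, Koutsoupias, Marmolejo-Cossío and Stouka [12], from which we take the agent types and the three objectives. They give sufficient conditions for equilibrium in a family of schemes derived from that of Brünjes et al. [6], and compare its members by simulation. They leave open general reward functions, the splitting of stake among roles, and Sybil attacks. Our model allows all three.

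Sybil behavior has been analyzed for particular pooling schemes [6, 11], for Ethereum's balance limits [19], for concave voting rules [3] and for procurement contests [9]. Kwon et al. [13] show that full decentralization is out of reach in their model without Sybil costs. Mazorra and Della Penna [17] find the best prior-free Sybil-proof way to share a prize among identical agents, which discards all but an exponentially small part of it. We know of no earlier work that optimizes the objectives of [12] over general reward schemes, or that bounds the resulting cost of anonymity.

**Proportional Rewards and Pricing.** Chen, Papadimitriou and Roughgarden [8] and Leshno and Strack [15] derive proportional rewards from axioms that exclude gains from both splitting and merging. We assume only splitting, which leaves many nonlinear schemes available, and we ask which is cheapest. The analogous constraint for a seller whose customers can buy repeatedly is studied by Alger [1] and, with lotteries, by Chawla, Teng and Tzamos [7].

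### 1.2 Overview

Agents have a stake $s$, an idle utility $\epsilon$ and a pool operation cost $c$. They may register many wallets at no extra cost. All results concern expected objectives in the limit of a large Poisson population with an atomless stake distribution. Rewards are nonnegative and subexponentially bounded, and agents choose their own roles.

**The Frontier.** A *tariff* posts one superadditive payment for delegated stake and one for pledged stake. For every prior, mixtures of tariffs give the exact frontier of the three objectives (Theorem 5). General schemes are credited with their best symmetric equilibrium, while our schemes deliver their performance in every equilibrium.

**The Price of Sybil Resistance.** The ratio $\mathbb E[s\mid s\ge t]/t$ is known in the study of inequality as the inverted Pareto coefficient [4]. Assume a positive minimum stake and let $b$ be the supremum of this ratio. Assume also that $\epsilon$ and $c$ are independent given $s$, and that each is constant or grows at most proportionally with $s$. This covers the distributions used in [12]. Our main result (Theorem 11) states:

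- Every participation and decentralization target can be met without identities for at most $2b$ times its optimal cost with identities. For a single objective the factor is $b$.
- For every such stake distribution, the worst case over costs and targets is at least $\sqrt b/200$. So Sybil resistance has a bounded price exactly when $b$ is finite.
- For Pareto stake the worst case is at least $\zeta(\gamma)\ge b/2$, so the linear dependence on $b$ cannot be improved.

**Optimality of Proportional Rewards.** For a class of exponential costs and decreasing stake densities we solve the design problem exactly (Theorem 13). The optimum pays one rate per delegated coin and another per pledged coin.

### 1.3 Roadmap of our Results

Section 2 defines the games and objectives. Section 3 reduces arbitrary schemes to tariffs. Section 4 bounds the price of Sybil resistance, and Section 5 proves the optimality of proportional rewards. Section 6 discusses what remains open.

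## 2 The Permissionless Delegation Game

A type is a triple $\theta=(s,c,\epsilon)$ with $s>0$ and $c,\epsilon\ge0$. The prior $\mathcal X$ is a measure on types with $\int s\,d\mathcal X<\infty$ whose stake marginal has no atoms. It is usually a probability distribution, but we allow infinite mass near $s=0$.

The agents form a Poisson process of intensity $n\mathcal X$, as in [18], and each knows only its own type. We use symmetric Bayes–Nash equilibria and regard an agent's private randomness as part of its type. This differs from [12], which fixes the number of agents and studies ex post stability. With a known number of agents, a protocol could detect Sybils by counting.

**Player Strategies.** Each agent registers finitely many wallets with total stake at most $s$, and declares each to be a pool or a delegating wallet. Its *role* is $2$ if it registers a pool, $1$ if it registers only delegating wallets, and $0$ if it registers nothing.

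**Rewards.** The wallets then take part in an arbitrary protocol, which may be interactive and randomized and may depend on $n$ and $\mathcal X$. The protocol sees the wallets and their messages, but not their owners or any unregistered stake. At its end, every delegating wallet has distributed its stake among the pools. If there is no pool, the stake goes to a default pool with zero pledge.

Each wallet receives a reward between $0$ and $K_n$ times its stake, where $K_n=e^{o(n)}$. This bound excludes schemes that halve all rewards with each extra wallet, as in [17], and compensate with exponentially large prizes.

**Utilities.** Relative to staying idle, an agent in role $j$ obtains its total reward minus $k_j$, where
$$k_0=0,\qquad k_1=\epsilon,\qquad k_2=\epsilon+c.$$

We call any game of this form *permissionless*. A *permissioned* game is defined in the same way, except that an active agent must register a single wallet holding its entire stake, as in [12].

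### 2.1 Participation, Decentralization and Expenditure Objectives

Let pool $i$ have pledge $\lambda_i$ and total stake $\sigma_i$, and fix $\ell\in(0,1)$. Participation and decentralization are
$$O^P=\sum_i\sigma_i,\qquad O^D_\ell=\inf\Big\{\sum_{i\in C}\lambda_i:\ \sum_{i\in C}\sigma_i\ge\ell\,O^P\Big\},$$
where $C$ ranges over sets of pools. Expenditure $O^E$ is the sum of the rewards paid to wallets.

**Definition (Frontier).** A triple $(P,D,E)$ is *attainable* if some sequence of games and equilibria satisfies
$$\liminf_n \frac{\mathbb E\,O^P}{n}\ge P,\qquad \liminf_n \frac{\mathbb E\,O^D_\ell}{n}\ge D,\qquad \limsup_n \frac{\mathbb E\,O^E}{n}\le E.$$
The *frontier* $E(P,D)$ is the least $E$ for which $(P,D,E)$ lies in the closed convex hull of the attainable triples, or $\infty$ if there is none. We write $E_{\rm syb}$ for permissionless games and $E_{\rm id}$ for permissioned ones.

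Taking the convex hull lets the designer choose the game by a public lottery before registration. For either class of games, and for $\mu,\nu\ge0$, let $W(\mu,\nu)$ be the supremum of $\mu P+\nu D/\ell-E$ over attainable triples. The frontier is closed, convex, nonnegative and nondecreasing, so convex duality gives
$$E(P,D)=\sup_{\mu,\nu\ge0}\big[\mu P+\nu D/\ell-W(\mu,\nu)\big].\tag{1}$$

**Lemma 1 (Decentralization and total pledge).** Let $\Lambda=\sum_i\lambda_i$. Then $O^D_\ell\le\ell\Lambda+\max_i\lambda_i$. If pool sizes are proportional to pledges, then $O^D_\ell\ge\ell\Lambda$.

*Proof.* The second claim is immediate. For the first, lay out the pools as arcs of lengths $\sigma_i$ on a circle of circumference $O^P$. Select the pools that meet a uniformly random arc of length $\ell O^P$. Their total size is at least $\ell O^P$. Pool $i$ is selected with probability at most $\ell+\sigma_i/O^P$, so the expected selected pledge is at most $\ell\Lambda+\max_i\lambda_i$. ∎

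The expected largest stake is at most $u+n\int_{s>u}s\,d\mathcal X$ for every $u$, and is therefore $o(n)$. The error term in Lemma 1 thus vanishes in the limit.

## 3 Equilibria in Permissionless Delegation Games

**Definition (Tariff).** A *tariff* is a pair of functions $T_1,T_2$ on $[0,\infty)$ such that
$$T_j(s+s')\ge T_j(s)+T_j(s'),\qquad 0\le T_1(s)\le T_2(s)\le Cs$$
for some constant $C$. We set $T_0=0$, and let $j_T(\theta)$ be the largest role maximizing $T_j(s)-k_j$.

Both functions are nondecreasing. Given $\mu,\nu\ge0$, put $w_0=0$, $w_1=\mu$ and $w_2=\mu+\nu$. The designer's *gain* from type $\theta$ is
$$v_T(\theta)=w_js-T_j(s),\qquad\text{where } j=j_T(\theta).$$
Let $V_T(\mu,\nu)=\int v_T\,d\mathcal X$ and $V=\sup_TV_T$.

### 3.1 Implementing a Tariff

For a tariff $T$ and $\eta>0$, let $T^\eta_j(s)=T_j(s)+\eta js$. The associated *tariff game* pays $T_2^\eta(\lambda)$ to a pool with pledge $\lambda$. A delegating wallet with stake $d$ that sends $d_i$ to pool $i$ is paid
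$$T^\eta_1(d)\sum_i\min\{d_i/d,\ \lambda_i/\Lambda\},$$
or $T_1^\eta(d)$ if $\Lambda=0$.

**Lemma 2 (Implementation).** In a tariff game, every agent has a dominant strategy that uses at most one wallet. For almost every $\eta$, all equilibria have the same limiting triple $(P,D,E)$. Along such $\eta\to0$, we have $\mu P+\nu D/\ell-E\to V_T(\mu,\nu)$.

*Proof.* The sum in the delegator's reward is at most $1$, with equality exactly when it delegates in proportion to pledges. By superadditivity and $T_1\le T_2$, an agent in role $j$ earns at most $T_j^\eta(s)$. One wallet earns this amount whatever the others do. Because of the term $\eta js$, equality requires pledging the whole stake if $j=2$, and delegating it all proportionally if $j=1$.

In every equilibrium, then, agents commit their whole stake to a role maximizing $T_j^\eta(s)-k_j$, and pool sizes are proportional to pledges. Each type is indifferent between two roles for at most three values of $\eta$. By Fubini's theorem, for almost every $\eta$ almost every type has a unique best role. Together with Lemma 1, this determines the limiting triple.

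For each type, the best role is $j_T(\theta)$ once $\eta$ is small. Dominated convergence gives the last claim. ∎

### 3.2 Structural Results regarding Deviations

Fix a sequence of permissionless games and equilibria, and let $R(\theta)$ be the expected equilibrium reward of type $\theta$. A protocol may try to punish unusual profiles. The next lemma shows that it cannot deter an agent who imitates common types.

**Lemma 3 (Imitation).** Fix an integer $m$ and $\delta,B>0$. Let $G_1,\dots,G_m$ be sets of types, each of finite mass at least $\delta$, on which $s\le B$ and $R\le B$. Draw $\theta_i$ independently from $\mathcal X$ conditioned on $G_i$. An agent with enough stake who runs the equilibrium strategies of all the $\theta_i$ earns an expected reward of at least $\sum_i\mathbb E R(\theta_i)-o(1)$, uniformly over the sets.

*Proof.* We use the multivariate Mecke equation [14, Theorem 4.4]. For a Poisson process $\Pi$ of intensity $n\mathcal X$ and measurable $f\ge0$, it states that
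$$\mathbb E\sum_{x_1,\dots,x_q\in\Pi\ \rm distinct}f(x_1,\dots,x_q,\Pi)=n^q\int\mathbb Ef(x_1,\dots,x_q,\Pi+x_1+\dots+x_q)\,d\mathcal X^q.$$
In particular, each agent sees the others as distributed like $\Pi$.

Let $\varphi(\theta,\Pi)$ be the expected reward of $\theta$ when the other agents are $\Pi$, so that $R(\theta)=\mathbb E\varphi(\theta,\Pi)$. The protocol does not see owners. Hence, given $\theta_1$, the wallets that imitate it earn
$$\mathbb E\,\varphi(\theta_1,\Pi+\theta_2+\dots+\theta_m)=\mathbb E[\varphi(\theta_1,\Pi)\,Y].$$
Here $Y$ is the number of tuples of distinct points of $\Pi$ in $G_2\times\dots\times G_m$, divided by $\prod_{i\ge2}n\mathcal X(G_i)$. We have
$$Y\ge\prod_{i\ge2}\frac{(|\Pi\cap G_i|-m)^+}{n\mathcal X(G_i)}.$$
For fixed $\xi>0$, Poisson tail bounds give $\Pr[Y<1-\xi]\le e^{-\Omega(n)}$, with constants depending only on $m,\delta,\xi$. Since $0\le\varphi\le BK_n$, these wallets earn at least
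$$(1-\xi)\big(R(\theta_1)-BK_ne^{-\Omega(n)}\big)\ge R(\theta_1)-\xi B-o(1).$$
The same holds for every $i$, and $\xi$ is arbitrary. ∎

To turn approximate best responses into exact ones, we give agents a share of the designer's gain. This is a standard device in pricing; see [16].

**Lemma 4 (Rounding).** Let $T$ be a tariff and $\eta\in(0,1)$. Then
$$T'_j(s)=(1-\eta)\min\{T_j(s),w_js\}+\eta w_js$$
is a tariff with $v_{T'}\ge0$. If role $j$ is within $r$ of maximizing $T_i(s)-k_i$ for type $\theta$, then
$$w_js-T_j(s)\le\frac{v_{T'}(\theta)}{1-\eta}+\frac r\eta.$$

*Proof.* Minima and sums of superadditive functions are superadditive, so $T'$ is a tariff. Write $\bar T_i=\min\{T_i(s),w_is\}$, $y_i=w_is-\bar T_i\ge0$ and $j'=j_{T'}(\theta)$. Then $T'_i=\bar T_i+\eta y_i$ and $v_{T'}=(1-\eta)y_{j'}\ge0$.

The inequality is trivial if $T_j(s)>w_js$. Otherwise $\bar T_j=T_j(s)$, and the choice of $j'$ gives
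$$\eta(y_j-y_{j'})\le(\bar T_{j'}-k_{j'})-(\bar T_j-k_j)\le r.\qquad∎$$

### 3.3 Putting Everything Together

**Theorem 5 (The permissionless frontier).** For every prior with finite total stake and an atomless stake marginal,
$$E_{\rm syb}(P,D)=\sup_{\mu,\nu\ge0}\big[\mu P+\nu D/\ell-V(\mu,\nu)\big].$$
Every finite point of this frontier is approached by mixtures of tariff games, in all of their equilibria.

*Proof.* By (1) and Lemma 2, it suffices to show $W_{\rm syb}\le V$. Fix $\mu,\nu$ and a sequence of games and equilibria, and let $j(\theta)$ be the equilibrium role. By the Mecke equation and Lemma 1,
$$\frac1n\,\mathbb E\big[\mu O^P+\nu O^D_\ell/\ell-O^E\big]\le\int\big(w_{j(\theta)}s-R(\theta)\big)\,d\mathcal X+o(1).\tag{2}$$

*Building a tariff.* Fix $\eta\in(0,1)$. Choose an interval $J=[s_-,s_+)$ with $0<s_-<s_+<\infty$ and $\int_{s\notin J}s\,d\mathcal X\le\eta$. The types with $s\in J$ have finite mass. Divide $J$ into cells of equal length $h$.

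Consider the types with $s\in J$, $j(\theta)\ge1$ and $R(\theta)\le w_2s_+$. Group them by their cell, their role and the value of $h\lfloor R(\theta)/h\rfloor$. There are at most $Q$ groups, with $Q$ independent of $n$. Call a group *heavy* if its mass is at least $h/Q$.

For a heavy group $G$, let $s_G$ be the upper end of its cell and $r_G$ its rounded reward. Define $T_j(s)$ as the maximum of $\sum r_G$ over lists of heavy groups with roles at most $j$ and with $\sum s_G\le s$. Lists may be empty or contain repetitions. Concatenating lists shows superadditivity, and $T_1(s)\le T_2(s)\le w_2s_+s/s_-$. So $T$ is a tariff.

*Comparing it with the equilibrium.* An agent with $s\in J$ can imitate any list that defines $T_i(s)$, at cost at most $k_i$. Such lists have length at most $s_+/s_-$. By Lemma 3, uniformly over these agents,
$$R(\theta)-k_{j(\theta)}\ge T_i(s)-k_i-o(1)\qquad(i=0,1,2).\tag{3}$$
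Let $\theta$ belong to a heavy group and write $j=j(\theta)$. The list consisting of its own group shows $R(\theta)\le T_j(s+h)+h$. By (3), role $j$ is within $\Delta(s)+o(1)$ of being optimal under $T$, where
$$\Delta(s)=h+\sum_{i=1}^2\big(T_i(s+h)-T_i(s)\big).$$
Taking $i=j$ in (3) also gives $T_j(s)\le R(\theta)+o(1)$. Lemma 4 now yields
$$w_js-R(\theta)\le\frac{v_{T'}(\theta)}{1-\eta}+\frac{\Delta(s)}\eta+o(1).$$

In (2), types with $s\notin J$ contribute at most $w_2\eta$, and groups that are not heavy contribute at most $w_2s_+h$. Types with $s\in J$ that lie in no group contribute nothing positive. Since $v_{T'}\ge0$, the right side of (2) is at most
$$\frac{V}{1-\eta}+w_2\eta+w_2s_+h+\frac1\eta\int_{s\in J}\Delta\,d\mathcal X+o(1).$$

On a cell $[t,t+h)$ we have $T_i(s+h)-T_i(s)\le T_i(t+2h)-T_i(t)$. Over all cells these bounds sum to at most $2T_2(s_++h)$, which is bounded uniformly in $n$ and in small $h$. The largest mass of a cell tends to $0$ with $h$, because stake has no atoms. So the integral of $\Delta$ tends to $0$ uniformly in $n$. Letting $n\to\infty$, then $h\to0$, then $\eta\to0$ completes the proof. ∎

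## 4 The Price of Sybil Resistance

In this section $\mathcal X$ is a probability distribution, and the infimum $L$ of the support of the stake is positive. Write
$$N(t)=\Pr[s\ge t],\qquad S(t)=\mathbb E[s\mathbf 1_{s\ge t}],\qquad M(t)=\mathbb E[s\mathbf 1_{s<t}],$$
$$b=\sup_{t\ge L,\ N(t)>0}\frac{S(t)}{t\,N(t)}\in[1,\infty].$$

**Definition (Regular Costs).** Costs are *regular* if $\epsilon$ and $c$ are independent given $s$, and the conditional distribution functions $F_s$ of each satisfy
$$F_s(p)\le F_u(p)\le F_s(ps/u)\qquad\text{for all }L\le u\le s,\ p\ge0.\tag{4}$$

Condition (4) says that larger holders have stochastically larger costs but smaller costs per coin, both weakly. It holds for costs independent of stake, and continues to hold if we add an opportunity cost proportional to stake. It places no restriction on the shape of the cost distribution. By conditional independence, $\epsilon+c$ also satisfies (4).

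**Definition (Price of Sybil Resistance).** The *price* of a stake distribution is the infimum of all $\kappa$ such that $E_{\rm syb}(P,D)\le\kappa E_{\rm id}(P,D)$ for all regular costs and all $P,D\ge0$.

### 4.1 The Upper Bound

We treat each objective separately and then add the two resulting payments. For a family $F_s$ and $\mu\ge0$, let
$$\pi(s)=\max_{0\le p\le\mu s}(\mu s-p)F_s(p)$$
be the gain from the best offer to an identified agent of stake $s$. The maximum exists by upper semicontinuity. We write $\pi^1_\mu$ when $F_s$ is the law of $\epsilon$, and $\pi^2_\nu$ when $F_s$ is the law of $\epsilon+c$ and the weight is $\nu$.

**Lemma 6 (Permissioned games).** For regular costs, $W_{\rm id}(\mu,0)\le\mathbb E\pi^1_\mu(s)$ and $W_{\rm id}(0,\nu)\le\mathbb E\pi^2_\nu(s)$.

*Proof.* Inequality (2) holds for permissioned games as well. Fix an equilibrium and a stake $s$. All agents with this stake have the same options, so those in role $j$ receive the best expected reward $t_j\ge0$ available in that role.

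Condition also on $c$, and let $p=\max\{t_1,t_2-c\}$. The agent is active only if $\epsilon\le p$, and is then paid at least $p$. By conditional independence, its expected contribution to (2) under weights $(\mu,0)$ is at most $(\mu s-p)^+\Pr[\epsilon\le p\mid s]\le\pi^1_\mu(s)$.

Under weights $(0,\nu)$, only SPOs can contribute positively. They are paid $t_2$ and have $\epsilon+c\le t_2$, which gives the second bound. ∎

The next lemma replaces optimal individual offers by a reward rate that increases with stake, so that splitting never pays. Its last step is a Hardy inequality for monotone functions (compare [2]), which we prove directly.

**Lemma 7 (Increasing rates).** Suppose that $b<\infty$ and that $F_s$ satisfies (4). There is a nondecreasing $\rho:[0,\infty)\to[0,\mu]$ with
$$\mathbb E\big[(b\mu-\rho(s))\,s\,F_s(s\rho(s))\big]\ge b\,\mathbb E\pi(s).$$

*Proof.* Let $p(s)$ attain $\pi(s)$, and define
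$$\pi_0=\frac{\pi(L)}L,\qquad X(s)=\sup_{L\le u\le s}F_u(p(u)),\qquad Z(s)=\mu X(s)-\pi_0.$$
The function $Z$ is nondecreasing. It is nonnegative because $\pi(L)\le\mu LX(L)$.

Let $L\le u\le s$. Offering $p(u)s/u$ at stake $s$ and using (4) shows $\pi(s)/s\ge\pi(u)/u\ge\pi_0$. The other half of (4) gives
$$\pi(u)\ge(\mu u-p(s))^+F_u(p(s))\ge(\mu u-p(s))F_s(p(s))\ge\pi(s)-\mu(s-u)X(s).$$
Summing this over fine partitions of $[L,s]$, we obtain
$$\pi(s)\le\pi(L)+\mu\int_L^sX=\pi_0s+\int_L^sZ.\tag{5}$$

For $s\ge L$ set $\rho(s)=\mu-\pi_0/X(s)$, with $\rho(s)=\mu$ if $\pi_0=0$. Set $\rho=0$ below $L$. Then $\rho$ is nondecreasing, takes values in $[0,\mu]$, and satisfies $(\mu-\rho)X=\pi_0$ on $[L,\infty)$.

For $L\le u\le s$ we have $(\mu-p(u)/u)X(s)\ge\pi(u)/u\ge\pi_0$, and therefore $p(u)/u\le\rho(s)$. By (4), $F_s(s\rho(s))\ge F_u(p(u))$. Taking the supremum over $u$ gives $F_s(s\rho(s))\ge X(s)$. Hence
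$$(b\mu-\rho(s))\,s\,F_s(s\rho(s))\ge(b\mu-\rho(s))\,sX(s)=b\pi_0s+(b-1)sZ(s).$$

In view of (5), it remains to show
$$(b-1)\,\mathbb E[sZ(s)]\ge b\,\mathbb E\int_L^sZ.$$
Both sides are linear in $Z$. Outside a countable set, $Z$ is a nonnegative mixture of functions $\mathbf 1_{s\ge t}$ with $t\ge L$. For such a function the inequality reads $(b-1)S(t)\ge b(S(t)-tN(t))$, which holds by the definition of $b$. ∎

**Lemma 8 (Both objectives).** For regular costs, $b<\infty$ and $P,D\ge0$,
$$E_{\rm syb}(P,D)\le b\,\big(E_{\rm id}(P,0)+E_{\rm id}(0,D)\big).$$

*Proof.* Fix $\mu,\nu$. Apply Lemma 7 to $\epsilon$ with weight $\mu$, and to $\epsilon+c$ with weight $\nu$, obtaining rates $\rho_1$ and $\rho_2$. Let
$$T_1(s)=s\rho_1(s),\qquad T_2(s)=s\rho_1(s)+s\rho_2(s).$$
This is a tariff, since the rates are bounded and nondecreasing. If $\epsilon\le s\rho_1(s)$, then $j_T\ge1$. If $\epsilon+c\le s\rho_2(s)$, then $T_2-k_2\ge T_1$, so $j_T=2$.

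Under weights $(b\mu,b\nu)$ the gain is
$$v_T=(b\mu-\rho_1)\,s\,\mathbf 1_{j_T\ge1}+(b\nu-\rho_2)\,s\,\mathbf 1_{j_T=2},$$
and both coefficients are nonnegative. Lemmas 7 and 6 therefore give
$$V(b\mu,b\nu)\ge b\,\mathbb E\pi^1_\mu+b\,\mathbb E\pi^2_\nu\ge b\,W_{\rm id}(\mu,0)+b\,W_{\rm id}(0,\nu).$$
By Theorem 5,
$$E_{\rm syb}(P,D)\le b\sup_\mu\big[\mu P-W_{\rm id}(\mu,0)\big]+b\sup_\nu\big[\nu D/\ell-W_{\rm id}(0,\nu)\big].$$
The claim follows from (1). ∎

### 4.2 Lower Bounds

**Lemma 9 (Arbitrary stake).** If $E_{\rm syb}\le\kappa E_{\rm id}$ for all regular costs and all targets, then $b\le40000\,\kappa^2$.

*Proof.* We take $c=0$ and $\epsilon$ independent of stake. A tariff then acts through the single function $T=T_2$, and an agent is active exactly when $\epsilon\le T(s)$. If a permissioned game attains $(P,0,E)$, the hypothesis and Theorem 5 give
$$V(\mu,0)\ge\mu P-\kappa E\qquad\text{for all }\mu\ge0.\tag{6}$$

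*Step 1: full participation.* Let $\epsilon=1$. Paying $1$ to every identified agent attains $P=\mathbb Es$ and $E=1$. Fix $u>L$, so that $M(u)>0$.

A tariff with $T(u)<1$ has value at most $\mu(\mathbb Es-M(u))$. Any other tariff has $T(s)\ge\lfloor s/u\rfloor$, and so has value at most $\mu\mathbb Es-\mathbb E\lfloor s/u\rfloor$. Let $\mu\to\infty$ in (6) and then $u\downarrow L$. Since stake has no atoms,
$$\kappa\ge\mathbb E\lfloor s/L\rfloor\ge\max\{1,\ \mathbb Es/(2L)\}.\tag{7}$$

*Step 2: choosing two scales.* Suppose for contradiction that $S(t_0)>40000\kappa^2t_0N(t_0)>0$ for some $t_0\ge L$. Put $t=4t_0$ and $\delta=\kappa tN(t)$. Then $N(t)>0$. The conditional mean $S/N$ is nondecreasing, so
$$S(t)>10000\,\kappa\delta>0.\tag{8}$$
By (7), $S(t)\le2\kappa L$, and hence $\delta<L/5000$.

Let $u$ be the first of $L,4L,16L,\dots$ with $N(4u)\le N(u)/2$. We claim that it exists and that $u\le t_0$. Otherwise, taking $i$ with $4^iL\le t_0<4^{i+1}L$, we would have $N(t_0)>2^{-i-1}$. This gives $t_0N(t_0)>L/2$ and $S(t_0)>20000\kappa^2L$, contrary to (7). Thus $4u\le t$.

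The minimality of $u$ gives $N(x)\le2N(u)\sqrt{u/x}$ for $0<x\le u$. Put $a=u/256$ and $I=\mathbb E\min\{s,a\}=\int_0^aN$. Then
$$\frac{L}{256}\le I\le\frac{uN(u)}4\le\frac{M(4u)}2.\tag{9}$$
In particular, $\eta=2\delta/I$ lies in $(0,1)$.

*Step 3: two cost levels.* Let $\epsilon=a$ with probability $\eta$, and $\epsilon=\kappa t$ otherwise. With identities, offer $a$ to stakes in $[a,t)$ and $\kappa t$ to stakes of at least $t$. This attains
$$P-E\ge\eta(M(t)-I)+S(t)-\delta=\eta M(t)+S(t)-3\delta.$$
By (6) with $\mu=\kappa$,
$$\sup_T\ \mathbb E\big[(s-T(s)/\kappa)\mathbf 1_{\epsilon\le T(s)}\big]\ge\eta M(t)+S(t)-3\delta.\tag{10}$$

Now take any tariff. A stake $s<t$ contributes at most $\eta s$ to this expectation, since attracting its high-cost type makes the contribution negative. There are two cases.

- If $T(4u)<a$, stakes below $4u$ are idle. By (9), the expectation is at most $\eta(M(t)-M(4u))+S(t)\le\eta M(t)+S(t)-4\delta$.
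- If $T(4u)\ge a$, then $T(s)\ge a\lfloor s/(4u)\rfloor\ge s/2048$ for $s\ge t$. By (8), the expectation is at most $\eta M(t)+S(t)-S(t)/(2048\kappa)\le\eta M(t)+S(t)-4\delta$.

Since $\delta>0$, this contradicts (10). ∎

**Lemma 10 (Pareto stake).** Let $N(t)=t^{-\gamma}$ for $t\ge1$, with $\gamma>1$. Suppose that all agents have the same costs, and let $k=\epsilon+c>0$. For $0<D\le\ell\,\mathbb Es$,
$$E_{\rm id}(0,D)=k\Big(\frac{D}{\ell\,\mathbb Es}\Big)^{\gamma/(\gamma-1)},\qquad E_{\rm syb}(0,D)=\zeta(\gamma)\,E_{\rm id}(0,D),$$
where $\zeta$ is the Riemann zeta function.

*Proof.* Lemma 6 gives
$$W_{\rm id}(0,\nu)\le\mathbb E(\nu s-k)^+=\sup_{t\ge1}\big[\nu S(t)-kN(t)\big].$$
Paying $k$ to each pool with pledge at least $t$ shows that equality holds.

For a tariff $T$, the function $\bar T(s)=\min\{T_2(s),\nu s\}$ is superadditive. Under weights $(0,\nu)$ we have $v_T\le(\nu s-\bar T(s))\mathbf 1_{\bar T(s)\ge k}$. If $\bar T$ never reaches $k$, then $V_T\le0$. Otherwise let $t=\max\{1,\inf\{s:\bar T(s)\ge k\}\}$. Almost surely, the indicator equals $\mathbf 1_{s\ge t}$ and $\bar T(s)\ge k\lfloor s/t\rfloor$. Moreover,
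$$\mathbb E\lfloor s/t\rfloor=\sum_{m\ge1}N(mt)=\zeta(\gamma)N(t).$$
Hence $V(0,\nu)\le\sup_{t\ge1}[\nu S(t)-\zeta(\gamma)kN(t)]$. The tariffs $T_1=0$, $T_2(s)=k\lfloor s/t\rfloor$ show that equality holds here too.

Since $W$ is nondecreasing in $\mu$, we may take $\mu=0$ in (1) when $P=0$. Finally, $N(t)=(S(t)/\mathbb Es)^{\gamma/(\gamma-1)}$ is a convex function of $S(t)$, so (1) gives both formulas. ∎

The optimal scheme in Lemma 10 pays a fixed amount for each full unit of pledge. This is the form of Ethereum's original design with validators of 32 ETH.

### 4.3 Putting Everything Together

**Theorem 11 (The price of Sybil resistance).** For every atomless stake distribution with finite mean and positive minimum stake, the price $\kappa$ of Sybil resistance under regular costs satisfies
$$\frac{\sqrt b}{200}\le\kappa\le2b.$$
For targets of the form $(P,0)$ or $(0,D)$, the upper bound improves to $b$. For Pareto stake with exponent $\gamma>1$,
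$$\zeta(\gamma)\le\kappa\le\frac{2\gamma}{\gamma-1}\le4\zeta(\gamma).$$

*Proof.* The upper bounds follow from Lemma 8, the monotonicity of $E_{\rm id}$, and $E_{\rm id}(0,0)=0$. The lower bounds are Lemmas 9 and 10. For Pareto stake, $b=\gamma/(\gamma-1)=\mathbb Es\le2\,\mathbb E\lfloor s\rfloor=2\zeta(\gamma)$. ∎

For $\gamma=1.5$, the worst-case price of decentralization alone thus lies between $2.61$ and $3$. The bounded Pareto distribution in the baseline of [12] has $b<2.71$, so every joint target can be met under Sybil attacks for at most $5.42$ times its permissioned cost.

**Observation (Independence is needed).** Take Pareto stake. Independently of stake, let $(\epsilon,c)$ be $(1,0)$ with probability $\eta$ and $(0,1)$ otherwise. With identities, paying $1$ per pool and nothing for delegation attains full participation at expenditure $\eta$.

A tariff with $T_2(2)<1$ leaves stake $\eta M(2)>0$ idle. Under any other tariff, every agent with $s\ge4$ can obtain utility at least $1$, and so is paid at least $1$. Letting $\mu\to\infty$ in Theorem 5 gives $E_{\rm syb}(\mathbb Es,0)\ge4^{-\gamma}$. The ratio is unbounded as $\eta\to0$.

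## 5 Optimality of Proportional Rewards

With identical costs, a staircase is optimal. We now show that with dispersed costs no nonlinear tariff need help. Call a tariff *proportional* if $T_1$ and $T_2$ are linear.

The main tool is the following inequality. It is a dual form of the fact that items with a decreasing size density can be packed into bins with asymptotically no waste [10]. The monotonicity of the average used in its proof goes back to Bruckner and Ostrow [5].

**Lemma 12 (Packing).** Let $\psi$ be a function on $(0,\infty)$ with $\int s|\psi(s)|\,ds<\infty$ and $\int s\psi(s)\,ds=0$, whose positive part $\psi^+$ is nonincreasing. Then $\int\psi T\le0$ for every superadditive $T$ with $0\le T(s)\le Cs$.

*Proof.* We may assume that $\psi$ is not zero almost everywhere. Then there is $s_0\in(0,\infty)$ with $\psi>0$ below $s_0$ and $\psi\le0$ above it.

Let $A(t)=2t^{-2}\int_0^tT$. Integrating $T(x)+T(t-x)\le T(t)$ over $x\in[0,t]$ gives $A(t)\le T(t)/t$. The function $A$ is locally absolutely continuous, and almost everywhere
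$$A'(t)=\frac2t\Big(\frac{T(t)}t-A(t)\Big)\ge0.$$
Thus $T(s)\ge A(s_0)s$ for $s\ge s_0$, and $\int_0^tT\le A(s_0)\int_0^ts\,ds$ for $t\le s_0$. Almost everywhere, $\psi^+$ is a nonnegative mixture of indicators of intervals $(0,t)$ with $t\le s_0$. Therefore
$$\int\psi^+T\le A(s_0)\int s\psi^+=A(s_0)\int s\psi^-\le\int\psi^-T.\qquad∎$$

**Definition (Exponential Costs).** Fix $\omega\in[0,1]$. Let $\xi_1,\xi_2$ be exponential with rates $\alpha,\beta>0$, independent of each other and of the stake. We choose the unit of money so that $\alpha+\beta=1$, and set
$$\epsilon=s^\omega\min\{\xi_1,\xi_2\},\qquad\epsilon+c=s^\omega\xi_2.$$

So the two active roles have independent exponential costs, except that delegating is never more costly than operating. The case $\omega=0$ gives fixed costs.

**Theorem 13 (Proportional rewards are optimal).** Suppose that costs are exponential, and that stake has a density $g$ on $(0,\infty)$ with $0<\int sg(s)\,ds<\infty$ and $s^{1-\omega}g(s)$ nonincreasing. Then proportional tariffs generate the entire permissionless frontier, and
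$$V(\mu,\nu)=\Phi(\mu+\beta\nu)+\frac\alpha\beta\,\Phi(\beta\nu),$$
where
$$\Phi(m)=\max_{0\le r\le m}\ (m-r)\int_0^\infty\big(1-e^{-rs^{1-\omega}}\big)\,s\,g(s)\,ds.$$

An example is $g(s)\propto\min\{s^{\omega-1},s^{-\gamma-1}\}$ with $\gamma>1$, with or without an upper cutoff. For $\omega=0$ the hypothesis requires infinitely many tiny holders, of finite total stake. For $\omega>0$ it admits probability distributions.

*Proof.* The functions $V_T$ are uniformly Lipschitz in $(\mu,\nu)$, so we may assume $\mu,\nu>0$.

*The gain of a tariff.* Write $z=s^{1-\omega}$ and $F(p)=1-e^{-p}$. For a tariff $T$, define the rates
$$x=\frac{\alpha T_1(s)+\beta T_2(s)}{s},\qquad y=\frac{\beta\,(T_2(s)-T_1(s))}{s}.$$
An agent is idle exactly when $s^\omega\xi_1>T_1$ and $s^\omega\xi_2>T_2$, so it is active with probability $F(xz)$. It delegates exactly when $s^\omega\xi_1\le T_1$ and $s^\omega(\xi_2-\xi_1)>T_2-T_1$, which has probability $\alpha(F(xz)-F(yz))$. It therefore operates a pool with probability $\beta F(xz)+\alpha F(yz)$.

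Put $m_1=\mu+\beta\nu$ and $m_2=\beta\nu$. Since $T_1/s=x-y$ and $(T_2-T_1)/s=y/\beta$, the expected gain at stake $s$ is
$$s\Big[(m_1-x)F(xz)+\frac\alpha\beta(m_2-y)F(yz)\Big].\tag{11}$$

*The candidate.* Let $r_i$ attain $\Phi(m_i)$. Then $0<r_i<m_i$, and the first-order condition is
$$\int h_i(z)\,s\,g(s)\,ds=0,\qquad h_i(z)=\big(1+(m_i-r_i)z\big)e^{-r_iz}-1.\tag{12}$$
Adding the two optimality inequalities and using $m_1>m_2$ gives $r_1\ge r_2$. Equality would make $h_1>h_2$ everywhere, contradicting (12). So $r_1>r_2$, and
$$T_1^*(s)=(r_1-r_2)s,\qquad T_2^*(s)=T_1^*(s)+r_2s/\beta$$
is a proportional tariff. It has $x=r_1$ and $y=r_2$, so by (11) it has the value stated in the theorem.

*Linearization.* For every $r\ge0$,
$$(m_i-r)F(rz)\le(m_i-r_i)F(r_iz)+h_i(z)(r-r_i).\tag{13}$$
To see this, write the left side as $(m_i-r_i)F(rz)+(r_i-r)F(rz)$. Bound the first term by its tangent at $r_i$, using concavity of $F$. Bound the second by $(r_i-r)F(r_iz)$, using monotonicity.

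Apply (13) to both terms of (11) and integrate. By (12),
$$V_T-V_{T^*}\le\int g\,\big[\alpha(h_1-h_2)\,T_1+(\beta h_1+\alpha h_2)\,T_2\big]\,ds.\tag{14}$$

*Applying the packing lemma.* Each of $h_1$, $h_2$ and $h_1-h_2$ has the form
$$h(z)=(1+qz)e^{-rz}-(1+q'z)e^{-r'z},\qquad r>r'\ge0,\quad q,q'\ge0.$$
With $d=r-r'$,
$$\frac{h(z)}z=e^{-r'z}\left[\frac{1-e^{-dz}}z\Big(\frac{qz}{e^{dz}-1}-1\Big)-q'\right].$$
The functions $e^{-r'z}$, $(1-e^{-dz})/z$ and $z/(e^{dz}-1)$ are positive and nonincreasing. So if $h(z_0)>0$, then $h(z)/z$ is positive and nonincreasing on $(0,z_0]$.

It follows that $\psi=g\,h(z)=(gz)\cdot h(z)/z$ has a nonincreasing positive part as a function of $s$. Each of our three functions $h$ is bounded, and $\int s\psi=0$ by (12). Lemma 12 shows that the right side of (14) is nonpositive. Hence $V=V_{T^*}$, and Theorem 5 completes the proof. ∎

## 6 Conclusion

In large populations, the best trade-off between participation, decentralization and expenditure under Sybil attacks is obtained by posting two superadditive payments. Under regular costs, wealth inequality governs what anonymity adds to the bill: the price is bounded exactly when the inverted Pareto coefficient is. We also identified exact optima in two cases, and both resemble deployed designs. Fixed denominations are optimal for decentralization under Pareto stake and identical costs, and proportional rates are optimal under the assumptions of Theorem 13.

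Several questions remain. Our bounds match up to a constant for Pareto stake, but leave a gap between $\sqrt b$ and $b$ for a general stake distribution. We do not know whether the factor $2$ for joint targets is necessary. Our lower bounds assume that agents choose their roles before any randomness specific to their wallets is drawn, so protocols that assign costly duties by lottery may do better. Finally, we do not model delegators who prefer particular pools, or custodians who pledge the stake of others as their own.
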